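# The Price of Validation-Free Query Reuse in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimization (ZOO) can save queries by reusing stored responses, provided the optimizer can tell that they still describe the gradient. ZoAQ (Feng & Shu, 2026) makes this decision from its ordinary Gaussian queries, without validation calls. We determine, including the leading constant, the least cost at which any controller of this kind can be reliable. Suppose each of $T$ updates must have cosine at least $\delta$ with the current gradient, except with probability $\alpha$. Even if the gradient never changes, the optimal cost in dimension $d$ is $(2+o(1))\sqrt{dT\log(1/\alpha)}$ over a wide range of parameters, independently of $\delta$. A single integral formula also identifies when reuse saves nothing, when certification is free, and when it costs as much as recovering the gradient. A gate that predicts fresh responses from stored ones attains this cost without any staleness or tracking assumption. We also show that, in high dimension, ZoAQ's own score is inversely proportional within a step to the alignment it is meant to certify.

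## 1 Introduction

A zeroth-order method learns about a gradient one scalar at a time (Nesterov & Spokoiny, 2017). About $n=\delta^2d$ Gaussian queries produce a direction with cosine $\delta$, so $T$ such directions cost $nT$ if each is built from scratch. If the gradient is known to be constant, $n$ queries suffice for the whole run. Query reuse operates between these two costs.

The difficulty is that the optimizer is not told when its records become stale. ZoAQ addresses this with an accept-or-expand rule. It pools stored and fresh records, compares their average with an exponential moving average (EMA) of earlier estimates, and draws more directions if the two disagree. Its guarantee assumes that the EMA is already close to the current gradient.

This raises a basic question. *If the reliability of stored records must be established from ordinary Gaussian queries, how much of the saving from reuse survives?*

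The answer comes from the two roles of a fresh record. An estimate built from $N\ll d$ valid records explains a fraction $N/d$ of the variance of the next response. For $N\gg n$, that response supplies about $N/(2d)$ nats of evidence that the estimate is still useful. A reliable decision needs $\ell=\log(1/\alpha)$ nats, and hence $2d\ell/N$ queries. Those queries then join the history and make the next decision cheaper. The resulting growth law $\mathrm dN/\mathrm dt=2d\ell/N$ gives $N\approx2\sqrt{d\ell T}$. We prove that no stopping rule, weighting scheme, or amount of memory improves on this accounting.

The paper makes three contributions:

- We construct a prediction gate whose finite-sample alignment guarantee holds for every history and every current gradient (Theorem 5.1).
- We find the asymptotically exact cost of reliable reuse and show that the gate attains it (Theorem 5.3). Allowing one aimed query per step can lower this cost by a factor of order $(d/\log d)^{1/3}$.
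- We show that overlap makes momentum consistency decrease as the candidate improves. In high dimension, expansion therefore rarely turns a failed test into a pass (Proposition 5.6 and Theorem 5.7).

## 2 Related Work and Positioning

**Query reuse and adaptive sampling.** ZoAR averages responses over a history buffer (Qiu et al., 2025), and ZoAQ adds a stopping rule to this kind of estimator. Other adaptive methods control an estimation error (Byrd et al., 2012; Bollapragada et al., 2024) or test sufficient decrease sequentially (Ding et al., 2025). These works analyze particular rules. We ask for the optimal cost over all rules that use exogenous Gaussian directions, for which we know of no earlier lower bound.

**Validation from random measurements.** The closest precedents are in compressed sensing. Ward (2009) estimates reconstruction error from held-out random measurements, and Malioutov et al. (2010) turn such estimates into sequential stopping rules. Both concern a fixed signal. Scoring an observation before learning from it is the prequential principle of Dawid (1984). We borrow these ideas, together with the likelihood-ratio and change-of-measure methods of Chernoff (1959) and Lai & Robbins (1985). Related single-decision problems include estimating explained variance (Kong & Valiant, 2018) and comparing two regression vectors (Gao & Wang, 2022). Our addition is the sharp cumulative cost when the signal may change before every decision.

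**Queries along a prior direction.** Cheng et al. (2019) and Ryabchenko et al. (2026) assess a hint by querying along it and estimating the gradient norm separately. We use this known device as a comparator. Our lower bound shows that exogenous queries cannot reproduce its efficiency.

## 3 Problem Setup

### 3.1 Records and Passive Controllers

Let $h_t=\nabla F(\theta_t)\ne0$ be the gradient at step $t$, in dimension $d\ge2$. It may depend arbitrarily on earlier steps. A fresh record is a pair
$$(u,r),\qquad u\sim\mathcal N(0,I_d),\qquad r=\langle u,h_t\rangle,$$
with $u$ independent of the past. The central difference $[F(\theta_t+\mu u)-F(\theta_t-\mu u)]/(2\mu)$ equals $r$ on quadratics and tends to $r$ as $\mu\to0$ in general. We count one record as one query.

A **passive controller** reads fresh records until a stopping time $K_t$ and then returns a unit vector $p_t$. It may use all past records, internal randomness, and unlimited computation. This is our formal meaning of validation-free, and it includes ZoAQ. The cumulative cost is $Q_t=K_1+\dots+K_t$.

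The **interpolant** of a set of records is the minimum-norm least-squares solution of $\langle u_i,x\rangle=r_i$. For $N\le d$ records of one gradient, it is the projection of that gradient onto the sampled directions. Its squared cosine with the gradient has mean $N/d$.

### 3.2 Soundness and Scaling

Let $\delta\in(0,1)$ and $\alpha\in(0,1/3)$, and write
$$n=\delta^2d,\qquad \ell=\log(1/\alpha).$$

**Definition 3.1 (Sound Controller).** A controller is *sound* if, for every history and every $h_t\neq0$,
$$\Pr\big(\cos(p_t,h_t)<\delta\big)\le\alpha,$$
where the probability is over the randomness of step $t$.

We measure cost on a *constant run*, which starts from an empty history and has $h_t=h$ throughout. No record is ever stale on this run, so any cost beyond the initial estimate is the price of verification.

The asymptotic cost statements use the following conditions.

**Assumption 3.2 (High-Dimensional Scaling).** As $d\to\infty$,
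$$\limsup\delta<1,\qquad 1\ll T\ll d,\qquad \alpha T\to0,\qquad \log\log d\ll\ell\ll n.$$

Here $x\ll y$ means $x/y\to0$, and $x\sim y$ means $x/y\to1$. The condition $\alpha T\to0$ makes all $T$ updates reliable simultaneously.

## 4 The Prediction Gate

### 4.1 Evidence from Fresh Responses

An *anchor* is a unit vector computed from the history. Given an anchor $p$ and $K\ge2$ fresh records, regress the responses $r_j$ on the predictions $y_j=\langle u_j,p\rangle$:
$$\hat\beta=\frac{\langle y,r\rangle}{\|y\|^2},\qquad \hat\sigma^2=\frac{\|r-\hat\beta y\|^2}{K-1},\qquad \hat\omega=\frac{\hat\beta}{\hat\sigma}.$$
The ratio $\hat\omega$ estimates the cotangent of the angle between $p$ and $h_t$. For $\omega'\ge0$ and $0\le x<d$, define
$$\varphi(s)=s^2-1-2\log s,\qquad J(\omega,\omega')=\frac12\min_{s>0}\big\{(s\omega-\omega')_+^2+\varphi(s)\big\},\qquad \omega_x=\sqrt{\frac{x}{d-x}}.$$
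Cosine $\delta$ corresponds to cotangent $\omega_n$. The evidence for $p$ is
$$E_K(p)=\min\{\|y\|^2,K-1\}\,J(\hat\omega,\omega_n).$$
If $\hat\sigma=0$, set $E_K(p)=\infty$ when $\hat\beta>0$ and $E_K(p)=0$ otherwise.

### 4.2 Accept-or-Expand Rule

Fix a slack $\varepsilon\in(0,1]$ and a bound $M$ on the number of anchors. The grid and cap are
$$\mathcal K=\{\lceil2(1+1/\ell)^j\rceil:j\ge0\}\cap[2,d],\qquad \bar K=\min\big\{d,\lceil(1+\varepsilon)n+8\varepsilon^{-1}\log(2/\alpha)\rceil\big\}.$$
The threshold $\bar\ell>0$ solves $8M|\mathcal K|(1+\bar\ell)e^{-\bar\ell}=\alpha$. In asymptotic statements we take $\log M\ll\ell$, so that $\bar\ell\sim\ell$.

**Algorithm 1: One step of the prediction gate**

1. With $N$ records stored, form at most $M$ anchors, including the normalized interpolant of the last $\min\{N,d\}$ records if it is nonzero. An empty history gives no anchors.
2. For each $K\in\mathcal K$ with $K\le\bar K$, in increasing order, extend the fresh set to $K$ records. If some anchor has $E_K(p)\ge\bar\ell$, select it and go to line 4.
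3. Extend the fresh set to $\bar K$ records and select its normalized interpolant.
4. Store every fresh record and return the selected direction.

The other anchors are unrestricted. They may include the EMA and estimates from windows of length $1,2,4,\dots$, which lets the gate choose a history length after the gradient changes.

## 5 Theory: Soundness, Exact Cost, and Momentum Consistency

### 5.1 Soundness Without a Tracking Assumption

**Theorem 5.1 (Soundness and Adaptive Stopping).** *Algorithm 1 is sound. If some anchor has cosine $a>\delta$ with $h_t$, then with probability at least $1-\alpha$,*
$$K_t\le\min\Big\{\bar K,\ \frac{170\,\bar\ell}{(a-\delta)^2}\Big\}.$$

Feng & Shu assume that the debiased EMA has relative error below $1/\sqrt2$, which forces its cosine above $1/\sqrt2$. With that EMA as an anchor, Theorem 5.1 certifies $\delta=1/2$ using $O(\bar\ell)$ fresh queries. If the assumption fails, the gate may spend more, but its guarantee remains valid.

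### 5.2 The Exact Cost of Reliable Reuse

For $n\le x<d$, define the local price
$$k(x)=\min\Big\{n,\ \frac{\ell}{J(\omega_x,\omega_n)}\Big\},$$
with $\ell/0=\infty$. The first term is the cost of rebuilding a direction. The second is the cost of verifying one built from $x$ records.

**Proposition 5.2 (Price of One Step).** *Under Assumption 3.2, fix a small $\varepsilon>0$. Suppose the history holds $N$ records of the current gradient $h$, with span $V$ and interpolant $\hat h$, where*
$$(1+\varepsilon)n\le N\le(1-\varepsilon)d,\qquad k(N)\ll N.$$

*(a) Suppose $\|\hat h\|^2\sim N$ and, given the history, $h-\hat h$ is standard Gaussian on $V^\perp$. Then every sound passive controller has $K_t>(1-\varepsilon)k(N)$ with probability tending to one.*

*(b) If $\cos^2(\hat h,h)\ge(1-o(1))N/d$, Algorithm 1 has $K_t\le(1+\varepsilon+o(1))k(N)$ with probability tending to one.*

Accumulating the local prices gives
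$$\Phi(Q)=\int_n^Q\frac{\mathrm dx}{k(x)},\qquad Q^\star=\sup\{Q\in[n,d):\Phi(Q)\le T\}.$$

**Theorem 5.3 (Exact Cost of Validation-Free Reuse).** *Under Assumption 3.2, the following hold for every sufficiently small fixed $\varepsilon>0$.*

*(a) For every sound passive controller, on a constant run with $h$ drawn from $\mathcal N(0,I_d)$,*
$$\Pr\big(Q_T\ge(1-5\varepsilon)Q^\star\big)\to1.$$

*(b) For Algorithm 1, on every constant run,*
$$\Pr\big(Q_T\le(1+7\varepsilon)Q^\star\big)\to1.$$

Since $\varepsilon$ is arbitrary, $Q^\star$ is the optimal cost to leading order.

**Corollary 5.4 (Four Regimes).** *Under Assumption 3.2:*

| | Regime | Optimal cost | Interpretation |
|---|---|---|---|
| (i) | $n^2T\le2d\ell$ | $Q^\star\sim nT$ | Reuse saves nothing |
| (ii) | $n^2/T\ll d\ell\ll n^2T$ and $\ell T\ll d$ | $Q^\star\sim2\sqrt{d\ell T}$ | Cost is independent of $\delta$ |
| (iii) | $d\ell T\ll n^2$ | $Q^\star\sim n$ | Certification is free |
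| (iv) | $\delta\to0$ and $\ell T/d\to\lambda\in(0,\infty)$ | $Q^\star\sim qd$ | Cost is proportional to $d$ |

*In (iv), $q\in(0,1]$ solves*
$$q+(1-q)\log(1-q)=\min\{2\lambda,1\}.$$

Regime (iv) has a threshold at $T\log(1/\alpha)=d/2$. Beyond it, certifying even a vanishing alignment at every step costs as much as recovering the whole gradient.

The formula also measures the benefit of keeping validation records. In regime (ii), buying one anchor from $N$ records and then paying $k(N)$ per step costs about $N+2d\ell T/N$, whose minimum is $2\sqrt{2d\ell T}$. Feeding those records into later anchors saves a factor $\sqrt2$.

### 5.3 The Value of One Aimed Query

Choosing the direction of a query can save much more.

**Proposition 5.5 (Separation from Aimed Validation).** *Under Assumption 3.2 with $\delta\le1/5$, there is a sound controller that makes at most one non-Gaussian query per step and has $Q_T=O(n+\ell T)$ on every constant run, with probability tending to one.*

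Take $\ell=\log d$, $T=\lfloor(d/\ell)^{1/3}\rfloor$, and $n=\ell T$. The aimed controller pays $O(n)$. These parameters lie in regime (i), so every sound passive controller pays at least $(1-o(1))nT$. The gap is of order $(d/\log d)^{1/3}$.

### 5.4 What Momentum Consistency Measures

ZoAQ forms $g_t(K)$ by averaging $r_iu_i$ over a first-in, first-out buffer and $K$ fresh records. It accepts the first budget on a grid from $K_{\min}$ to $K_{\max}$ whose score
$$s_t(K)=\cos(g_t(K),m_{t-1})$$
reaches the current threshold $\tau$, and otherwise accepts $K_{\max}$. The EMA is $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t(K_t)$, with $m_0=0$. Write $c_t(K)=\cos(g_t(K),h_t)$ for the true alignment.

**Proposition 5.6 (Inverse Law Under Overlap).** *Run ZoAQ on a constant gradient. Fix $t\ge2$, $\beta_1\in(0,1)$, the grid, and a positive buffer capacity, and let $d\to\infty$. For grid points $K<K'$,*
$$\frac{s_t(K')\,c_t(K')}{s_t(K)\,c_t(K)}\to1\quad\text{in probability}.$$
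*With probability tending to one, $c_t(K')>c_t(K)$ and $s_t(K')<s_t(K)$.*

The agreement comes from records shared by the candidate and the EMA. Fresh records improve the candidate while diluting that shared part. The effect on expansion has a finite-sample form that holds for arbitrary histories.

**Theorem 5.7 (Expansion Rarely Reverses a Failure).** *Let $0<\tau\le1$ and $K_{\max}\le\tau^2d/128$. Condition on the history and the first candidate, and let $G\ne0$ be the sum of $r_iu_i$ over its records. Suppose $\cos(G,m_{t-1})<\tau$. The probability that any later candidate in this step passes is at most*
$$\frac{48\|G\|}{\tau d\|h_t\|}+3K_{\max}e^{-\tau^2d/256}.$$

With $N\ll d$ records whose responses are of order $\|h_t\|$, the first term is of order $\sqrt{N/d}/\tau$. When the bound is small, the rule almost always either passes immediately or reaches its cap without passing. This is consistent with the analysis of Feng & Shu, whose sufficient-budget condition requires order $d$ records.

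## 6 Conclusion

Reliable query reuse has a cost even when every stored record is valid. For controllers restricted to ordinary Gaussian queries, that cost is $Q^\star$. It is attained by using each record first to test the existing anchors and then to improve later ones. Scoring agreement between overlapping estimates can reverse the intended signal, while one aimed query per step can reduce the cost polynomially.

## References

- R. Bollapragada, C. Karamanli, S. M. Wild. Derivative-free optimization via adaptive sampling strategies. Preprint, 2024.
- R. H. Byrd, G. M. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
- S. Cheng, Y. Dong, T. Pang, H. Su, J. Zhu. Improving black-box adversarial attacks with a transfer-based prior. *NeurIPS*, 2019.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
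- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. P. Dawid. Statistical theory: the prequential approach. *J. R. Stat. Soc. A*, 1984.
- A. Ding, F. Rinaldi, L. N. Vicente. Sequential test sampling for stochastic derivative-free optimization. Preprint, 2025.
- Y. Feng, Y. Shu. ZoAQ: Adaptive zeroth-order querying via query-reuse coupling. arXiv:2609.22115, 2026.
- F. Gao, T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.*, 2022.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
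- D. Malioutov, S. Sanghavi, A. Willsky. Sequential compressed sensing. arXiv:1003.0219, 2010.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- J. Qiu, Z. Xie, X. Yan, Y. Yang, Y. Shu. Zeroth-order optimization is secretly single-step policy optimization. arXiv:2506.14460, 2025.
- A. Ryabchenko, J. Qian, W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.
- R. Ward. Compressed sensing with cross validation. *IEEE Trans. Inf. Theory*, 2009.

## A Preliminaries

### A.1 Concentration Facts

We use three standard facts.

**(F1)** If $\nu s^2$ has the $\chi^2_\nu$ law, Chernoff's bound gives probability at most $e^{-x}$ to the event $\nu\varphi(s)/2\ge x$ on each side of $s=1$. Since $\varphi(s)\ge(s-1)^2$, a one-sided deviation of $\chi_\nu$ from $\sqrt\nu$ by $b$ has probability at most $e^{-b^2/2}$.

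**(F2)** The cosine $a$ between a fixed vector and its projection onto a uniformly random $N$-dimensional subspace satisfies $\Pr(a^2\le(1-\eta)N/d)\le e^{-\eta^2N/4}$ for $0<\eta<1$ (Dasgupta & Gupta, 2003).

**(F3)** A $D\times K$ standard Gaussian matrix $W$ with $K\ll D$ satisfies $\|W^\top W/D-I\|\to0$ in probability (Davidson & Szarek, 2001).

### A.2 The Rate Function

**Lemma A.1 (Rate Bounds).** *The function $\rho=\sqrt{2J}$ is nondecreasing in $\omega$ and 1-Lipschitz in each argument. For $\omega>\omega'\ge0$, the minimum defining $J$ is attained at some $s\in(0,1]$ with $s\omega\ge\omega'$, and*
$$\frac{\omega}{\sqrt{1+\omega^2}}-\frac{\omega'}{\sqrt{1+\omega'^2}}\le\rho(\omega,\omega')\le\omega-\omega'.$$
*Moreover, $J(\omega,0)=\frac12\log(1+\omega^2)$ for $\omega\ge0$.*

*Proof.* No $s>1$ improves on $s=1$. Thus $\rho$ is a minimum over $s\in(0,1]$ of functions with the stated monotonicity and Lipschitz properties. For $s<\omega'/\omega$, the objective equals $\varphi(s)$ and is decreasing, which locates the minimizer.

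Taking $s=1$ gives the upper bound. At the minimizer,
$$\rho^2\ge(s\omega-\omega')^2+(s-1)^2\ge\frac{(\omega-\omega')^2}{1+\omega^2},$$
which implies the lower bound. For $\omega'=0$, the minimizer is $s^2=1/(1+\omega^2)$. ∎

Let $R_\varepsilon=[(1+\varepsilon)n,(1-\varepsilon)d]$. Implicit constants below may depend on $\varepsilon$. For $x\in R_\varepsilon$, the lemma gives
$$\rho(\omega_x,\omega_n)\asymp\omega_x\asymp\sqrt{x/d},\qquad k(x)\asymp\min\{n,d\ell/x\}.\tag{1}$$
The Lipschitz property then yields the following stability statement.

**(S)** Moving either argument of $J(\omega_x,\omega_n)$ by at most $\eta\omega_x$, for small $\eta$, changes it by a factor $1+O(\eta)$. In particular, $x'\sim x$ implies $k(x')\sim k(x)$.

Finally, $1/k$ is nondecreasing, so $\Phi$ is convex with $\Phi(n)=0$.

### A.3 The Unobserved Component

**Lemma A.2 (Limit on Alignment).** *Let $w$ be standard Gaussian on a $\nu$-dimensional subspace orthogonal to a fixed vector $v$. Suppose $\nu\to\infty$, $\omega_n^2\nu\to\infty$, and $\|v\|^2\le(1-\eta)\omega_n^2\nu$ for a fixed $\eta>0$. Then, uniformly over fixed unit vectors $p$,*
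$$\Pr\big(\cos(p,v+w)\ge\delta\big)\to0.$$

*Proof.* Let $\zeta$ be the coordinate of $w$ along the projection of $p$ onto the subspace, or any coordinate if that projection vanishes. Then
$$\langle p,v+w\rangle^2\le\|v\|^2+\zeta^2,\qquad \|v+w\|^2=\|v\|^2+\zeta^2+\chi^2_{\nu-1}.$$
Cosine at least $\delta$ therefore requires $\|v\|^2+\zeta^2\ge\omega_n^2\chi^2_{\nu-1}$, an event of vanishing probability. ∎

## B Analysis of the Prediction Gate

Fix an anchor $p$ with cosine $a$. Put $\beta=\langle p,h_t\rangle$ and $\sigma^2=\|h_t\|^2-\beta^2$. If $\sigma=0$, the anchor passes at $K=2$ when $a=1$ and never passes when $a=-1$. Assume from now on that $\sigma>0$.

We have $r=\beta y+\sigma\xi$, where $y$ and $\xi$ are independent standard Gaussian vectors. Set
$$\omega=\beta/\sigma,\qquad s=\hat\sigma/\sigma,\qquad \zeta=\|y\|(\hat\beta-\beta)/\sigma.$$
Then $y,\zeta,s$ are independent, $\zeta$ is standard normal, $(K-1)s^2$ has the $\chi^2_{K-1}$ law, and
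$$\hat\omega=\frac{\omega+\zeta/\|y\|}{s}.\tag{2}$$

### B.1 Proof of Theorem 5.1

*Soundness.* If $a<\delta$, then $\omega<\omega_n$. Evaluating the minimum in $J$ at the random value $s$ and using (2) gives
$$E_K(p)\le\zeta^2/2+(K-1)\varphi(s)/2.$$
The two terms are independent and each has tail at most $2e^{-x}$. Each is thus stochastically dominated by $\log2$ plus a standard exponential variable, so
$$\Pr(E_K(p)\ge\bar\ell)\le4(1+\bar\ell)e^{-\bar\ell}.$$
A union bound over anchors and grid points limits false passes to probability $\alpha/2$.

The fallback is exact if $\bar K=d$. Otherwise, (F2) bounds its failure probability by
$$e^{-(\bar K-n)^2/(4\bar K)}\le e^{-\varepsilon(\bar K-n)/8}\le\alpha/2.$$

*Stopping.* Let $b=\sqrt{2\bar\ell}$, and let $K$ be the first term of the untruncated grid that is at least $42b^2/(a-\delta)^2$. Then $K\le170\bar\ell/(a-\delta)^2$. If $K>\bar K$, there is nothing to prove.

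Otherwise, with probability at least $1-5e^{-\bar\ell}\ge1-\alpha$,
$$|\zeta|\le b,\qquad |s-1|\le b/\sqrt{K-1},\qquad \|y\|\ge\sqrt K-b\ge0.84\sqrt K.$$
The numbers $a$ and $\hat a=\hat\omega/\sqrt{1+\hat\omega^2}$ are the first coordinates of the normalizations of $(\omega,1)$ and $(\omega+\zeta/\|y\|,s)$. Hence
$$|\hat a-a|\le2\big(|\zeta|/\|y\|+|s-1|\big)\le5b/\sqrt K.$$
Since $\min\{\|y\|^2,K-1\}\ge K/2$, Lemma A.1 gives
$$E_K(p)\ge\frac K4(\hat a-\delta)^2\ge\frac{(\sqrt{42}-5)^2}{4}b^2\ge\bar\ell.\qquad∎$$

### B.2 Proof of Proposition 5.2(b)

If $k(N)=n$, the claim follows from $\bar K\le(1+\varepsilon+o(1))n$. Otherwise, let $K$ be the first term of the untruncated grid above $(1+\varepsilon)k(N)$. By (1), $K\to\infty$, so $K\sim(1+\varepsilon)k(N)$. We may again assume $K\le\bar K$.

Use the interpolant as the anchor. By (2), the evidence is nondecreasing in $\omega$ when $(y,\zeta,s)$ is held fixed. It therefore suffices to treat $\omega\sim\omega_N$, which is bounded. Then $\hat\omega=\omega+O_P(K^{-1/2})$, and Lemma A.1 and (S) give
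$$\sqrt{E_K}\ge(1-o_P(1))\sqrt{KJ(\omega_N,\omega_n)}-O_P(1)=(1-o_P(1))\sqrt{(1+\varepsilon)\ell}.$$
Since $\bar\ell\sim\ell$, the anchor passes with probability tending to one. ∎

## C The One-Step Lower Bound

We prove Proposition 5.2(a) by constructing a change of gradient that is hard to detect and leaves the controller without any adequate direction.

Condition on the history, and put
$$D=d-N,\qquad \omega=\|\hat h\|/\sqrt D\sim\omega_N,\qquad K=\lfloor(1-\varepsilon)k(N)\rfloor.$$
Then $K\to\infty$, $K\ll D$, and $\omega_n^2D\ge\varepsilon n$.

**Choosing the alternative.** We claim that there are $\omega'\in[0,\omega)$ and a fixed $\eta>0$ such that eventually
$$KJ(\omega,\omega')\le(1-\varepsilon^2)\ell,\qquad \omega'^2D+K\le(1-2\eta)\omega_n^2(D-K).\tag{3}$$
It suffices to work along subsequences on which $K/n$ converges.

- If $K\ll n$, take $\omega'=(1-3\eta)\omega_n$. For small $\eta$, (S) gives the first inequality. The second follows from $K\ll\omega_n^2D$.
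- If $K\asymp n$, then $n\ll N$. Also $J(\omega_N,\omega_n)\le\ell/K\to0$, so $N\ll d$ by (1). Take $\omega'=0$. The first inequality follows from (S), because $\omega_n\ll\omega_N$. The second follows from $K\le(1-\varepsilon)n$ and $\omega_n^2(D-K)\sim n$.

Let $s\in(0,1]$ attain $J'=J(\omega,\omega')$, and put $\gamma=\omega'/(s\omega)\in[0,1]$. With $w$ standard Gaussian on $V^\perp$, compare the laws
$$\mathbb P:\ h_t=\hat h+w,\qquad\qquad \mathbb P':\ h_t=\gamma\hat h+w/s.$$
The first is the unchanged gradient. Soundness holds for each $h_t$, and hence also under $\mathbb P'$.

**The likelihood ratio.** Reveal $K$ fresh records, whether or not the controller reads them all. Let $U$ be their $d\times K$ direction matrix and $W=P_{V^\perp}U$. Given $U$, the response vector has law $\mathcal N(U^\top\hat h,W^\top W)$ under $\mathbb P$ and $\mathcal N(\gamma U^\top\hat h,s^{-2}W^\top W)$ under $\mathbb P'$. Define
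$$\xi=(W^\top W)^{-1/2}(r-U^\top\hat h),\qquad z=s(1-\gamma)(W^\top W)^{-1/2}U^\top\hat h,\qquad \xi'=s\xi+z.$$

Under $\mathbb P$, $\xi$ is standard Gaussian and independent of $U$. Since $U^\top\hat h$ has law $\mathcal N(0,\|\hat h\|^2I_K)$, (F3) gives
$$\|z\|^2=(1+o_P(1))K(s\omega-\omega')^2.$$
The log-likelihood ratio of the records is
$$\Lambda=\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P'}=\tfrac12\|z\|^2+s\langle z,\xi\rangle+\tfrac12(s^2-1)\|\xi\|^2-K\log s.$$
Because $(s\omega-\omega')^2+(1-s)^2\le2J'$, under $\mathbb P$ we have
$$\Lambda=(1+o_P(1))KJ'+O_P(\sqrt{KJ'}),\qquad \|\xi'\|\le\sqrt K+O_P(\sqrt\ell).$$
The second estimate gives $\|\xi'\|^2\le K+o_P(n)$. By (3), the event
$$\mathcal G=\big\{\Lambda\le(1-\varepsilon^2/2)\ell\big\}\cap\big\{\omega'^2D+\|\xi'\|^2\le(1-\eta)\omega_n^2(D-K)\big\}$$
has $\mathbb P$-probability tending to one. It is determined by the revealed records.

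**Early stopping violates soundness.** Under $\mathbb P'$, the records determine the projection of $w$ onto the range of $W$, and that projection has norm $\|\xi'\|$. Given the records, $sh_t$ is therefore a known vector of squared norm $\omega'^2D+\|\xi'\|^2$ plus an orthogonal standard Gaussian of dimension $D-K$.

Let $\mathcal E=\{K_t\le K\}$. On $\mathcal E$, the output is determined by the records and the controller's internal randomness. By Lemma A.2, on $\mathcal E\cap\mathcal G$ it fails under $\mathbb P'$ with conditional probability at least $1/2$ for large $d$. Soundness forces $\mathbb P'(\mathcal E\cap\mathcal G)\le2e^{-\ell}$. Consequently,
$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal G^c)+2e^{-\varepsilon^2\ell/2}\to0.\qquad∎$$

When $N\ll d$, we have $1-s\le\omega$, so the two gradients differ by only $O_P(\sqrt{N/d})$ in relative norm. Vanishingly small changes thus already force this cost.

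## D Cumulative Query Accounting

Put $X=\min\{n,\sqrt{d\ell}\}$. For $x\ge n$, we have $\min\{n,d\ell/x\}\le X$. We also have
$$X\ll Q^\star.\tag{4}$$
If $Q^\star>d/2$, this follows from $\ell\ll d$. Otherwise $J(\omega_x,\omega_n)\le x/d$ on $[n,Q^\star]$, so
$$T=\Phi(Q^\star)\le Q^\star/X+(Q^\star/X)^2,$$
and (4) follows from $T\to\infty$.

By (1) and (4), the size conditions of Proposition 5.2 hold whenever $N\in R_\varepsilon$ and $N\ge\varepsilon Q^\star$. That proposition holds along arbitrary sequences, so its error probabilities are uniform over such $N$.

### D.1 Proof of Theorem 5.3(a)

Apply Gram–Schmidt to the sampled directions in order. The resulting coordinates of $h$ are independent standard normals, and the controller's decisions depend on $h$ only through coordinates already revealed. At any stopping time with $N<d$ records, $h-\hat h$ is therefore standard Gaussian on $V^\perp$. By the strong law of large numbers, $\|\hat h\|^2/N\to1$ in probability, uniformly over $N\ge n/2$.

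For the first step, apply Lemma A.2 after $\lfloor(1-\varepsilon)n\rfloor$ records. Any output based on them fails with probability tending to one. Soundness gives $Q_1\ge(1-\varepsilon)n$ with probability tending to one. We may thus assume $(1-5\varepsilon)Q^\star\ge(1-\varepsilon)n$.

Set $x_0=\lceil n+\varepsilon Q^\star\rceil$. Consider a step $t\ge2$ with $Q_{t-1}\le(1-5\varepsilon)Q^\star$. Pad its history to $N_t=\max\{Q_{t-1},x_0\}$ with auxiliary records of $h$ that the controller ignores. Then $N_t\in R_\varepsilon$ and $N_t\ge\varepsilon Q^\star$. The first paragraph applies to the padded history, so Proposition 5.2(a) gives
$$K_t\ge(1-\varepsilon)k(N_t),$$
except on an event of probability $o(1)$ uniformly in $t$. By Markov's inequality, there are only $o_P(T)$ exceptional steps.

Suppose $Q_1\ge(1-\varepsilon)n$ and $Q_T\le(1-5\varepsilon)Q^\star$. For $x\ge Q_1$, we have $\max\{x,x_0\}\le x+3\varepsilon Q^\star$. Monotonicity of $1/k$ and convexity of $\Phi$ then give
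$$(1-\varepsilon-o_P(1))T\le\sum_{t=2}^T\frac{K_t}{k(N_t)}\le\int_{Q_1}^{Q_T}\frac{\mathrm dx}{k(x+3\varepsilon Q^\star)}\le\Phi\big((1-2\varepsilon)Q^\star\big)\le(1-2\varepsilon)T.$$
This event has vanishing probability. ∎

### D.2 Proof of Theorem 5.3(b)

The first step costs $\bar K=(1+\varepsilon+o(1))n$, which is at least $(1+\varepsilon)n$. Sum (F2) over $N\ge n$ with $\eta=n^{-1/4}$. With probability tending to one, the interpolant of the first $N$ records has squared cosine at least $(1-\eta)N/d$ for every $N\in[n,d]$.

Theorem 5.1 and $\alpha T\to0$ now show that, with probability tending to one, every later step with $Q_{t-1}<d$ satisfies
$$K_t=O\big(\min\{n,d\ell/Q_{t-1}\}\big)=O(X).\tag{5}$$
Once $d$ records are stored, the anchor is exact and each step costs two queries. Thus $Q_T\le d+O(X)+2T=(1+o(1))d$. This proves the claim if $(1+5\varepsilon)Q^\star>(1-\varepsilon)d$.

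Otherwise $\Phi(Q^\star)=T$. Consider the steps $t\ge2$ with $\varepsilon Q^\star\le Q_{t-1}\le(1+4\varepsilon)Q^\star$. By (4), (5), and (S),
$$\Phi(Q_t)-\Phi(Q_{t-1})=(1+o(1))\,K_t/k(Q_{t-1}).$$
Each increment is $O(1)$ by (1) and (5). By Proposition 5.2(b) and Markov's inequality, all but $o_P(T)$ of them are at most $1+\varepsilon+o(1)$. Their sum is therefore at most $(1+\varepsilon+o_P(1))T$.

If $Q_T>(1+4\varepsilon)Q^\star$, the intervals $[Q_{t-1},Q_t]$ of these steps cover $[n+2\varepsilon Q^\star,(1+4\varepsilon)Q^\star]$. By convexity, the increments then sum to at least
$$\Phi\big((1+4\varepsilon)Q^\star\big)-\Phi(n+2\varepsilon Q^\star)\ge\Phi\big((1+2\varepsilon)Q^\star\big)\ge(1+2\varepsilon)T.$$
This event has vanishing probability. ∎

### D.3 Proof of Corollary 5.4

(i) Since $k\le n$, we have $Q^\star\le n(T+1)$. For $x\le n(T+1)$, the hypothesis gives $x\ll d$ and $J(\omega_x,\omega_n)\le\omega_x^2/2\le(1+o(1))\ell/n$. Thus $k(x)\sim n$ uniformly on this range.

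(ii) Let $A=2\sqrt{d\ell T}$, so that $n\ll A\ll\min\{nT,d\}$. Lemma A.1 gives $J(\omega_x,\omega_n)\le(1+o(1))x/(2d)$ for $x=O(A)$, with asymptotic equality for $x\gg n$. The term $1/n$ in $1/k$ contributes $O(A/n)=o(T)$. Hence $\Phi(cA)\sim c^2T$ for every fixed $c>0$.

(iii) For small fixed $\varepsilon$, (1) gives $\Phi((1+2\varepsilon)n)=\Omega(n^2/(d\ell))\gg T$.

(iv) For fixed $x\in(0,1)$, $J(\omega_{xd},\omega_n)\to-\frac12\log(1-x)$. The term $1/n$ contributes at most $d/n=o(T)$. Bounded convergence gives, for $0<q<1$,
$$\frac{\Phi(qd)}{T}\to\frac{q+(1-q)\log(1-q)}{2\lambda}.$$
The numerator increases from $0$ to $1$ on $[0,1]$. ∎

### D.4 Proof of Proposition 5.5

Keep one unit vector $p$. Query along $p$ and along $K_0=\lceil8\log(2/\alpha)\rceil$ Gaussian directions with responses $r$. Accept $p$ if
$$\langle p,h_t\rangle\ge2\delta\|r\|/\sqrt{K_0}.$$
At the first step, or after a rejection, replace $p$ by the normalized interpolant of $\lceil18n\rceil\le d$ fresh records and return it.

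By (F1), $\|r\|\ge\frac12\sqrt{K_0}\|h_t\|$ except with probability $\alpha/2$, and then any accepted vector has cosine at least $\delta$. By (F2), a rebuilt vector has cosine at least $3\delta$ except with probability $e^{-n}\le\alpha/2$. This proves soundness.

Also $\|r\|\le\frac32\sqrt{K_0}\|h_t\|$ except with probability $\alpha/2$, and then any vector with cosine at least $3\delta$ passes. On a constant run, only the first step rebuilds, with probability at least $1-\alpha T$. ∎

## E Momentum Consistency Under Overlap

### E.1 Proof of Proposition 5.6

Normalize $\|h\|=1$, and draw $K_{\max}$ directions in advance for each of the first $t$ steps. For these finitely many records, $\langle u_i,u_j\rangle=d\,\mathbf 1\{i=j\}+O_P(\sqrt d)$, and the $r_i$ are independent standard normals.

Write $m_{t-1}=\sum_iw_ir_iu_i$. Whatever the earlier decisions were, the weights lie in a finite set that does not depend on $d$. They are positive on retained records and zero on fresh ones. Let $S(K)$ be the sum of $r_i^2$ over the candidate. Then
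$$c_t(K)=(1+o_P(1))\sqrt{\frac{S(K)}d},\qquad s_t(K)=(1+o_P(1))\frac{\sum_{i\text{ retained}}w_ir_i^2}{\sqrt{S(K)\sum_iw_i^2r_i^2}}.$$
The factor $S(K)$ cancels in the product. The strict inequalities hold because $S(K')/S(K)-1$ is bounded away from zero in probability. ∎

### E.2 Proof of Theorem 5.7

Normalize $\|h_t\|=1$ and put $p=m_{t-1}/\|m_{t-1}\|$. We may assume $\|G\|<\tau d/48$, since the bound is otherwise trivial. Then $x=\tau d/(16\|G\|)-1$ exceeds $2$.

After $j$ further records, the sum is $G+Rv$, where $R$ is the norm of their responses and $v=Rh_t+Z$. Here $R$ has the $\chi_j$ law, and $Z$ is an independent standard Gaussian on $h_t^\perp$. By (F1) and the Gaussian tail bound, except with probability $3e^{-\tau^2d/256}$,
$$\|v\|^2\ge d/2,\qquad R\le\tau\sqrt{d/32},\qquad \langle Z,p\rangle\le\tau\sqrt{d/32}.$$
Except with probability $\mathbb E\,e^{-x^2R^2/2}=(1+x^2)^{-j/2}\le x^{-j}$, we also have
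$$\langle Z,p\rangle\le xR,\qquad \langle Z,G\rangle\ge-xR\|G\|.$$

On these events, put $b=\langle v,p\rangle_+$. Then
$$b\le\min\{\tau\|v\|/2,\,(1+x)R\},\qquad \langle G,v\rangle\ge-(1+x)R\|G\|,\qquad (1+x)\|G\|\le\tau\|v\|^2/8.$$
Expanding the squares gives
$$\tau^2\|G+Rv\|^2-(\tau\|G\|+Rb)^2\ge\tau^2R^2\|v\|^2\Big(1-\frac\tau4-\frac14-\frac14\Big)\ge0.$$
Because the first test failed,
$$\langle G+Rv,p\rangle<\tau\|G\|+Rb\le\tau\|G+Rv\|,$$
so this candidate fails too. Sum the exceptional probabilities over $j\le K_{\max}$ and use $\sum_{j\ge1}x^{-j}=1/(x-1)\le48\|G\|/(\tau d)$. ∎

## F Limitations and Future Directions

The results assume exact linear responses, so noisy evaluations and a finite smoothing radius on nonquadratic objectives need further analysis. The sharp constants are asymptotic and concern constant runs, although soundness holds in finite samples along arbitrary trajectories. Algorithm 1 stores up to $d$ records and computes their interpolant; we have optimized only its query count. Finally, an optimizer can converge without certifying every update. Our lower bound prices that certificate and does not contradict the empirical savings reported for ZoAQ.
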